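# From Prediction to Exploration: The Price of Offline Pretraining for LLM-Driven Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) agent is pretrained on histories collected by others, but is prompted with histories that it creates itself. Existing regret guarantees for general decision problems pay for this shift with a coverage coefficient that can be exponential in the number of episodes $T$. We determine what a small prediction error guarantees without such a coefficient.

Consider any prior over partially observable environments. Let $d$ bound the entropy of the expert's policy, and suppose the behavior policy gives probability at least $1/C$ to the subgoals of any single expert episode. With $R$ rounds of next-token training and black-box access to the trained models, the best Bayesian regret that can be guaranteed is
$$\tilde\Theta\big((Cd)^{1-\alpha_R}\,T^{\alpha_R}\big),\qquad \alpha_R=\frac1{2-2^{-R}}.$$
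Thus no efficient prompting scheme can guarantee regret below $T^{2/3}$ from a frozen, offline-pretrained LLM, and $\Theta(\log\log T)$ rounds are necessary and sufficient for $\sqrt T$ regret. The extra rounds need no new data. If pretraining documents contain $CT$ episodes, they can be run on the original corpus or on the LLM's own samples. This length is a sharp threshold: below it, matching an agent that knows the prior can require exponentially many documents.

## 1 Introduction

LLMs are widely used as planners that read a history of interaction and propose the next subgoal. He, Chen, Zhang and Yang (2024) modeled such agents as a system of a Planner, an Actor and a Reporter. They showed that a perfectly pretrained Planner imitates a posterior mixture of experts, and that $\epsilon$-greedy exploration gives it $\sqrt T$ regret when the possible environments are well separated.

For an imperfect LLM, their bound multiplies the pretraining error by a coverage coefficient. This is the largest ratio between the probability of a whole $T$-episode prompt at deployment and its probability in the corpus. The distribution ratio of Lin, Bai and Mei (2023) plays the same role for decision-pretrained transformers.

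These coefficients are typically exponential in $T$, and successful learning is what makes them large. A Planner that stops making the behavior policy's mistakes produces prompts that are exponentially unlikely in the corpus. The resulting bounds then need an exponentially large corpus. This leaves four questions.

- **(a)** Can imitation explore well without a separation condition?
- **(b)** What can the best prompting scheme achieve with an LLM that is only known to be accurate on its pretraining distribution?
- **(c)** How much does retraining help, and does it need new data?
- **(d)** When is the exponential coefficient a real statistical obstacle?

For Question **(a)**, we study the Planner that acts by writing the expert demonstration it would expect to follow its prompt. The episodes it collects are informative about the expert in every partially observable environment. After at most $n$ of them, its expected suboptimality is $O(\sqrt{Cd/n})$, whatever the horizon and the number of environments (Proposition 4.1).

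For Question **(b)**, we prove that the answer is $\tilde\Theta((Cd)^{1/3}T^{2/3})$, which exploring and then committing already attains. The lower bound covers every scheme with a subexponential number of queries (Theorem 5.2). Such a scheme may reorder its history, fabricate episodes, search with the LLM as a world model, and read exact token probabilities.

For Question **(c)**, we give matching bounds for each number of training rounds (Theorems 5.1 and 5.2). The exponents are $2/3,\,4/7,\,8/15,\dots$, and no coverage coefficient multiplies the training error. All rounds can use text generated by the base model (Corollary 5.4). Training on its own samples therefore gives an LLM a guarantee that no efficient test-time procedure can give it.

For Question **(d)**, we locate a threshold at $CT$ episodes per document. At or above it, polynomially many documents suffice to match an agent that knows the prior. Any constant factor below it, exponentially many can be necessary (Theorem 5.5).

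## 2 Preliminaries and Related Works

**In-Context Reinforcement Learning.** We follow the Bayesian account of in-context learning (Xie et al., 2021). Lee et al. (2023) showed that exact prediction of expert actions implements posterior sampling. Exact posterior sampling has information-theoretic guarantees (Russo and Van Roy, 2016), whose use of the chain rule we borrow, and it is minimax optimal in tabular problems (Goo and Hong, 2026). Our subject is the gap between exact prediction and prediction that is accurate on average.

**Distribution Shift.** The closest works are He et al. (2024) and Lin et al. (2023). The ratio in the latter equals one if the corpus was collected by the learning algorithm being imitated, which presupposes a good learner. Recent guarantees for value-based pretraining also assume coverage (Lin et al., 2026). Wang et al. (2024) propose adding the transformer's own rollouts to its training data. Training in stages on one's own distribution goes back at least to Ross and Bagnell (2010).

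Two earlier results avoid a shift coefficient in other settings. Simchowitz et al. (2021) treat exact Bayesian agents whose prior is close to the truth. Cai et al. (2024) treat multi-armed bandits with a model trained on exchangeable sequences of arm outcomes. Theorem 5.2 shows that no efficient black-box reduction preserves $\sqrt T$ regret for a model trained on transcripts of general problems.

**Batched Learning.** The exponents $\alpha_R$ and our batch lengths are those of batched bandits (Perchet et al., 2016; Gao et al., 2019). Simchi-Levi and Xu (2022) solve contextual bandits with $O(\log\log T)$ regressions during deployment. Batched lower bounds restrict how often the learner may react to data. Our deployed agent may react after every step, and only the number of training runs before deployment is limited. A different construction is therefore needed.

**Tools.** Replaying logged data by rejection sampling is an established method for evaluating online algorithms (Li et al., 2011; Mandel et al., 2016). Our lower bounds use the second-moment form of soft covering (Wyner, 1975) and a linear form of secret sharing (Shamir, 1979). The model in the main lower bound is a shortcut learner in the sense of Geirhos et al. (2020).

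## 3 Theoretical Framework for LLM Agents

### 3.1 Planner-Actor-Reporter System

We describe the system of He et al. (2024) from the Planner's side. An episode is a sequence $\tau=(o_1,g_1,\dots,o_H,g_H,o_{H+1})$ of observations and subgoals, and $\tau_h$ is its prefix ending at $o_h$. The total reward is a known function of $\tau$ with values in $[0,1]$. All sets are finite.

A latent variable $z\in\mathcal Z$ is drawn once from a prior. It describes the physical world, the Actor and the Reporter through arbitrary kernels $P_z(o_1)$ and $P_z(o_{h+1}\mid\tau_h,g_h)$. A random task can be included in $o_1$.

Write $P_z(\tau)$ for the product of the observation probabilities along $\tau$. For a policy $\pi$, write $\pi(\tau)$ for the product of its subgoal probabilities. An episode then has law $P_z(\tau)\pi(\tau)$, and its expected reward is $J_z(\pi)$.

Each environment has a deterministic expert policy. We write $\Pi$ for the expert of the true environment, and $b$ for a known behavior policy.

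**Assumption 3.1 (Single-episode coverage).** For every $z$, each episode $\tau$ that its expert can generate in $z$ satisfies $b(\tau)\ge1/C$.

**Assumption 3.2 (Expert entropy).** The entropy of $\Pi$ is at most $d$, where $d\ge1$.

Assumption 3.1 concerns one episode, so $C$ does not depend on $T$. Assumption 3.2 holds whenever $d\ge\log|\mathcal Z|$, but the expert's entropy can be much smaller.

### 3.2 Performance Metric and Pretraining

**Performance Metric.** An *agent* is any randomized procedure that chooses subgoals without seeing $z$. Its Bayesian regret is
$$\mathrm{Reg}(T)=T\cdot\mathbb E J_z(\Pi)-\mathbb E[\text{total reward in $T$ episodes}].$$
The upper bounds do not need the expert to be optimal. The experts in our lower bounds are optimal.

**Pretraining Documents.** To produce a document, draw $z$ and run an agent $\mathcal A$ until it stops. Record its transcript $S$. Then append a separator and one episode $\tau^*$ of the expert in the same environment. Let $\mathbb P_{\mathcal A}$ be the law of $(S,\tau^*)$. A document is *offline* if $\mathcal A$ always follows $b$.

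The corpus of He et al. has expert labels instead of demonstrations, and it can be converted. Scan labeled episodes, and accept one whose subgoals all match their labels with probability $1/(Cb(\tau))$. Each episode is accepted with probability $1/C$, and an accepted episode is an exact demonstration.

**LLM Pretraining.** An LLM maps a partial document to a distribution of the next observation or of the next demonstration subgoal. Let $\hat{\mathbb P}_{\mathcal A}$ be the law of a document when the LLM supplies these tokens in place of the environment and the expert.

**Definition 3.3 (Accuracy).** An LLM is $\Delta$-*accurate for* $\mathcal A$ if $\mathrm{TV}(\mathbb P_{\mathcal A},\hat{\mathbb P}_{\mathcal A})\le\Delta$.

This is the guarantee that cross-entropy minimization provides (Lemma D.3). The *perfect* LLM predicts by Bayes' rule and is $0$-accurate for every agent.

**Definition 3.4 (Pipeline).** An $R$-*round pipeline* is a list of agents $\mathcal A_1,\dots,\mathcal A_{R+1}$. In round $r\le R$, training returns some model $\mathtt{LLM}_r$ that is $\Delta$-accurate for $\mathcal A_r$. The agent $\mathcal A_{R+1}$ is deployed for $T$ episodes.

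The agents know the spaces, the reward function, $b$ and all numerical parameters. Agent $\mathcal A_r$ learns about the prior through at most $q$ queries per run, each of one of two kinds:

- an arbitrary prompt to one of $\mathtt{LLM}_1,\dots,\mathtt{LLM}_{r-1}$, answered by the full next-token distribution;
- a request for a fresh environment from the prior, answered by its complete description.

The second kind lets agents read offline documents. Prompting a frozen, offline-pretrained LLM is the case $R=1$ with $\mathcal A_1$ following $b$.

## 4 LLM Planning via Demonstration Prediction

### 4.1 Imitation as Exploration

The posterior of $z$ given a transcript $S$ does not depend on the agent that collected it. After $S$ and the separator, the perfect LLM writes a demonstration with law
$$Q_S(\tau)=\mathbb E[P_z(\tau)\Pi(\tau)\mid S].$$
Let $\pi_S(g\mid\tau_h)=Q_S(g\mid\tau_h)$ be the policy formed by its subgoal predictions. It differs from the aggregated policy of He et al. in one respect: it treats the earlier subgoals of the current episode as the expert's.

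We measure how far a policy $\pi$ falls short of $\pi_S$ by
$$\delta(S,\pi)=\mathbb E_{\tau\sim Q_S}\big(1-\pi(\tau)/\pi_S(\tau)\big)_+.$$

**Proposition 4.1 (Imitation Explores).** Suppose Assumptions 3.1 and 3.2 hold. Let $S$ be a transcript and $\pi$ a policy determined by $S$. Draw $U$ uniformly from $\{0,\dots,n-1\}$, and extend $S$ to $S'$ by $U$ episodes of $\pi$. Then every policy $\pi'$ determined by $S'$ satisfies
$$\mathbb E[J_z(\Pi)-J_z(\pi')]\le5\sqrt{Cd/n}+6\,\mathbb E\delta(S,\pi)+\mathbb E\delta(S',\pi').$$
If $\pi=b$, the middle term can be omitted.

*Proof.* See Appendix B.

For the perfect LLM, take $\pi=\pi_S$ and $\pi'=\pi_{S'}$, so that both error terms vanish. The prompt can then stay fixed for an arbitrarily long batch without harming the rate, and no forced exploration is needed. This is consistent with the hard example of He et al., which concerns one environment of small prior mass.

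### 4.2 LLM-Empowered Planning Algorithm

Given an LLM and a transcript $S$, the *shielded policy* acts as follows. At step $h$, it prompts the LLM with $S$, the separator and $\tau_h$, and samples a subgoal $g$. It sends $g$ if the product of $b$'s probabilities along $(\tau_h,g)$ is at least $1/C$. Otherwise, it follows $b$ from this step until the episode ends.

> **Algorithm 1: Planning with $R$ rounds of training**
>
> Set $a=(T/Cd)^{\alpha_R}$ and $n_r=\lceil Cd\cdot a^{2-2^{-r}}\rceil$. Start with $S_0=\emptyset$ and $\pi_0=b$.
>
> **Deployment.** For $r=0,\dots,R$, stopping after $T$ episodes in total:
> 1. Play $\pi_r$ for $n_r$ episodes.
> 2. Draw $U_r$ uniformly from $\{0,\dots,n_r-1\}$. Append the first $U_r$ of these episodes to $S_r$ to obtain $S_{r+1}$.
> 3. Let $\pi_{r+1}$ be the shielded policy of $\mathtt{LLM}_{r+1}$ with prompt $S_{r+1}$.
>
> **Training.** For $j=0,\dots,r-1$, the agent $\mathcal A_r$ draws $U_j$ first and plays only those $U_j$ episodes of $\pi_j$. It stops with transcript $S_r$. Rounds whose batch would start after episode $T$ are skipped.

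All training precedes deployment. The episodes discarded in step 2 do not affect later decisions, so $(z,S_r)$ has the same law in training and in deployment.

## 5 Performance under Practical Setting

### 5.1 Regret with $R$ Rounds of Training

**Theorem 5.1 (Upper Bound).** Suppose Assumptions 3.1 and 3.2 hold and $T\ge Cd$. If each $\mathtt{LLM}_r$ is $\Delta$-accurate for $\mathcal A_r$, then Algorithm 1 makes at most $HT$ queries and satisfies
$$\mathrm{Reg}(T)\le12R\,(Cd)^{1-\alpha_R}T^{\alpha_R}+14HT\Delta.$$
For $T\ge4$ and $R=\lceil\log_2\log_2T\rceil$, the first term is at most $24R\sqrt{CdT}$.

*Proof.* See §C.1.

No coverage coefficient multiplies $\Delta$. The first term does not depend on the horizon, the number of environments or their separation.

### 5.2 Prompting Cannot Replace Training

**Theorem 5.2 (Lower Bound).** Let $R,q\ge1$ and $C\ge2$ be integers, and let $\Delta\in(0,1]$. Put $k=R+1$ and $L=\log(128k^2CqT/\Delta)$. Suppose $d\ge64k^2L$ and $T\ge Cd$.

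There are an observation space and a reward function, with $H=1$, $C$ subgoals and uniform $b$, for which the following holds. For every $R$-round pipeline with $q$ queries, there exist a prior with $\log|\mathcal Z|\le d$ and models $\mathtt{LLM}_1,\dots,\mathtt{LLM}_R$, each $\Delta$-accurate for its agent, such that
$$\mathrm{Reg}(T)\ge\frac1{32k}\Big(\frac{Cd}{128k^2L}\Big)^{1-\alpha_R}T^{\alpha_R}\ge\frac{(Cd)^{1-\alpha_R}T^{\alpha_R}}{400k^2\sqrt L}.$$

*Proof.* See §C.2.

Idle steps extend the theorem to any horizon. Suppose $q$ and $1/\Delta$ are polynomial in $T$, with $q\ge HT$ and $\Delta\le1/(H\sqrt T)$. Then Theorems 5.1 and 5.2 match up to logarithmic factors for every $R=O(\log\log T)$. Even when $q$ and $1/\Delta$ are as large as $\exp(cd/k^2)$ for a small constant $c$, the lower bound remains at least $T^{\alpha_R}/(32k)$.

In the hard instance, the environment has $k$ parts, with successively smaller effects on the reward. Each part can be learned from rewards. In addition, a mistake occasionally triggers an error message that helps to identify all parts.

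An untrained agent makes many mistakes. It sees the message long before rewards become useful for the second part, so an accurate model may ignore those rewards until the message appears. Agents that use this model can avoid mistakes on the first part. Their transcripts force the next model to learn the second part from rewards, but not the third. After $R$ rounds one part remains. The deployed agent must either neglect it or make enough mistakes to trigger the message.

### 5.3 Retraining without New Data

Call an agent *covered* if, in every episode and given its past, it follows a policy with $\pi(\tau)\le Cb(\tau)$ for all $\tau$.

**Proposition 5.3 (Replay).** The agents of Algorithm 1 are covered. Let $\mathcal A$ be any covered agent that plays at most $T$ episodes. There is a procedure that reads one offline document with $n\ge CT$ episodes and succeeds with probability at least $1/2$. Conditional on success, its output has law exactly $\mathbb P_{\mathcal A}$. The procedure needs only $\mathcal A$, $b$ and $C$.

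**Corollary 5.4 (Offline Training and Self-Training).** Assume the setting of Theorem 5.1, and let $n\ge CT$.

(i) Let $\Theta$ be a finite class of LLMs containing the perfect one. In each round, minimize cross-entropy over $\Theta$ on $N$ freshly replayed documents. This uses at most $2RN$ offline documents in expectation, and
$$\mathbb E\,\mathrm{Reg}(T)\le12R\,(Cd)^{1-\alpha_R}T^{\alpha_R}+14HT\sqrt{2\log(RT|\Theta|)/N}+1.$$

(ii) Let a base LLM be $\Delta_0$-accurate on offline documents with $n$ episodes. Replay its samples instead of real documents. If each $\mathtt{LLM}_r$ fits the resulting law to within $\Delta$ in total variation, then Theorem 5.1 holds with $\Delta+2\Delta_0$ in place of $\Delta$.

*Proofs.* See §C.3.

By part (i), $\tilde O(H^2T\log|\Theta|)$ offline documents suffice for $\tilde O(\sqrt{CdT})$ regret. Part (ii) applies to the frozen model of Theorem 5.2 itself. That model contains enough information for $\sqrt T$ regret. Further training recovers this information, while efficient prompting does not.

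### 5.4 A Threshold for the Document Length

We now remove all limits on computation. A *learner* knows a finite class $\mathcal M$ of priors that contains the true one. It reads $N$ offline documents with $n$ episodes each and outputs an agent. Its *excess regret* is that agent's expected regret minus the least regret of a covered agent that knows the prior.

**Theorem 5.5 (Threshold at $CT$).**

(i) If $n\ge CT$, some learner has excess regret at most $4T\sqrt{2\log(T|\mathcal M|)/N}+1$.

(ii) Fix an integer $C\ge2$ and $\epsilon\in(0,1/6)$. For all large $T$, there is a class satisfying Assumption 3.1, with $\log|\mathcal M|\le T^2$, for which the following holds. If $n\le(1-5\epsilon)CT$ and $N\le e^{\epsilon^2T/4}$, then every learner has excess regret at least $\epsilon^2T/8$ for some prior in $\mathcal M$.

*Proof.* See §C.4.

Earlier analyses allow documents exactly as long as the deployment. At that length, part (ii) shows that an exponential corpus can be necessary. Documents that are $C$ times longer remove this obstacle.

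## 6 Conclusion

The shift between pretraining and deployment causes two separate difficulties. The first is statistical, and it disappears when documents contain $CT$ episodes. The second concerns access to what the model has learned. It limits prompting to $T^{2/3}$ regret and takes $\Theta(\log\log T)$ rounds of training to remove.

Our guarantees are Bayesian, and $C$ can be exponential in $H$ for an uninformed behavior policy. Theorem 5.2 describes what accuracy and black-box access can guarantee, and does not say which model gradient descent finds. It also concerns training on complete transcripts. We leave open the effect of editing transcripts with hindsight, and the rates under state-level coverage.

---

# Appendix

## A Additional Background

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{TV}(P,Q)=\sum_x(P(x)-Q(x))_+$. Logarithms are natural unless a base is shown. The products $P_z(\cdot)$ and $\pi(\cdot)$ are also used for prefixes of an episode.

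Define the averaged environments
$$P_S(\tau)=\mathbb E[P_z(\tau)\mid S],\qquad P_{S,\Pi}(\tau)=\mathbb E[P_z(\tau)\mid S,\Pi].$$
Factor $Q_S(\tau)=W_S(\tau)\pi_S(\tau)$, where $W_S$ is the product of the observation conditionals of $Q_S$. Conditionals on null prefixes are taken to be uniform. Each of $P_S$, $P_{S,\Pi}$ and $W_S$, multiplied by any policy, is a probability law on episodes.

## B Proof for Section 4

*Proof of Proposition 4.1.*

**Step 1. Reduce to a distance between episode laws.** Rewards lie in $[0,1]$, and $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$. Hence
$$
\begin{aligned}
\mathbb E[J_z(\Pi)-J_z(\pi')\mid S']
&\le\mathbb E_{\tau\sim Q_{S'}}\Big(1-\frac{P_{S'}(\tau)}{W_{S'}(\tau)}\cdot\frac{\pi'(\tau)}{\pi_{S'}(\tau)}\Big)_+\\
&\le\mathrm{TV}(Q_{S'},P_{S'}\pi_{S'})+\delta(S',\pi').
\end{aligned}
$$
The laws $Q_{S'}$ and $P_{S'}\pi_{S'}$ have the same distribution of $o_1$ and the same subgoal conditionals. For $y=(\tau_h,g_h)$, put
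$$\gamma(y)=\mathrm{KL}\big(Q_{S'}(\cdot\mid y)\,\|\,P_{S'}(\cdot\mid y)\big),\qquad\Gamma(\tau)=\sum_{h=1}^H\gamma(\tau_h,g_h).$$
Lemma D.2 gives
$$\mathbb E\,\mathrm{TV}(Q_{S'},P_{S'}\pi_{S'})\le3\,\mathbb E\sum_\tau Q_{S'}(\tau)\min\{1,\sqrt{\Gamma(\tau)}\}.\tag{B.1}$$

**Step 2. The imitator covers the expert.** Let $\mathcal C$ be the set of $\tau$ with $Q_S(\tau)>0$ and $\pi(\tau)\ge\pi_S(\tau)/2$. Markov's inequality gives $Q_S(\mathcal C^c)\le2\delta(S,\pi)$. By Assumption 3.1,
$$\sum_{\tau\in\mathcal C}\frac{Q_S(\tau)}{\pi(\tau)}\le2\sum_{\tau:\,Q_S(\tau)>0}W_S(\tau)\le2C\sum_\tau W_S(\tau)b(\tau)=2C.\tag{B.2}$$
If $\pi=b$, let $\mathcal C$ be the whole support of $Q_S$ instead. Then $Q_S(\mathcal C^c)=0$, and the left side of (B.2) is at most $C$.

**Step 3. Bound the information.** The conditional $Q_{S'}(\cdot\mid y)$ is a mixture of the laws $P_{S',\Pi}(\cdot\mid y)$. Its weights are proportional to the posterior probability of $\Pi$ times $\Pi(y)P_{S',\Pi}(y)$. Convexity of KL and $\Pi(y)\le1$ imply
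$$Q_{S'}(y)\gamma(y)\le\mathbb E\Big[P_{S',\Pi}(y)\,\mathrm{KL}\big(P_{S',\Pi}(\cdot\mid y)\,\|\,P_{S'}(\cdot\mid y)\big)\,\Big|\,S'\Big].$$
Also, $\pi(\tau)\le\pi(y)$ for each prefix $y$ of $\tau$. Let $\tau^1,\dots,\tau^n$ be episodes of $\pi$ following $S$, the first $U$ of which appear in $S'$. Multiply the last display by $\pi(y)$, sum over $y$, and apply the chain rule:
$$
\begin{aligned}
\mathbb E\sum_\tau Q_{S'}(\tau)\pi(\tau)\Gamma(\tau)
&\le\mathbb E\,\mathrm{KL}(P_{S',\Pi}\,\pi\,\|\,P_{S'}\,\pi)\\
&=\frac1n\sum_{u=0}^{n-1}I(\Pi;\tau^{u+1}\mid S,\tau^1,\dots,\tau^u)\le\frac dn.
\end{aligned}\tag{B.3}
$$

**Step 4. Conclude.** Both $\mathcal C$ and $\pi$ are determined by $S$, and $\mathbb E[Q_{S'}\mid S]=Q_S$. So the episodes outside $\mathcal C$ contribute at most $2\,\mathbb E\delta(S,\pi)$ to the expectation on the right of (B.1). By Cauchy–Schwarz, (B.2) and (B.3), those in $\mathcal C$ contribute at most
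$$\Big(\mathbb E\sum_{\tau\in\mathcal C}\frac{Q_{S'}(\tau)}{\pi(\tau)}\Big)^{1/2}\Big(\mathbb E\sum_\tau Q_{S'}(\tau)\pi(\tau)\Gamma(\tau)\Big)^{1/2}\le\sqrt{2Cd/n}.$$
Since $3\sqrt2\le5$, the proposition follows. ∎

## C Proof for Section 5

### C.1 Proof of Theorem 5.1

Fix $r\ge1$, and let $\hat\pi$ be the unshielded policy of $\mathtt{LLM}_r$ with prompt $S_r$. By Assumption 3.1, every prefix of an episode in the support of $Q_{S_r}$ passes the shield. Therefore $\pi_r(\tau)\ge\hat\pi(\tau)$ on that support. By Lemma D.1(i),
$$\delta(S_r,\pi_r)\le\mathrm{TV}(Q_{S_r},W_{S_r}\hat\pi)\le\sum_{h=1}^H\mathbb E_{Q_{S_r}}\mathrm{TV}\big(\pi_{S_r}(\cdot\mid\tau_h),\hat\pi(\cdot\mid\tau_h)\big).$$
The $h$-th summand compares the conditional laws of one token under $\mathbb P_{\mathcal A_r}$ and $\hat{\mathbb P}_{\mathcal A_r}$. Its expectation is at most $2\Delta$ by Lemma D.1(ii). Thus $\mathbb E\delta(S_r,\pi_r)\le2H\Delta$.

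By Proposition 4.1, each episode of batch $r\ge1$ has expected regret at most $5\sqrt{Cd/n_{r-1}}+14H\Delta$. Put $M=Cd\cdot a=(Cd)^{1-\alpha_R}T^{\alpha_R}$. Then $n_0\le2M$ and $n_R=T$, and
$$n_r\sqrt{Cd/n_{r-1}}\le2Cd\cdot a^{2-2^{-r}}a^{-(1-2^{-r})}=2M.$$
Summing over batches gives $\mathrm{Reg}(T)\le(2+10R)M+14HT\Delta$.

Finally, $\alpha_R-\tfrac12\le2^{-R}$. So $2^R\ge\log_2T$ implies $M\le2\sqrt{CdT}$. ∎

### C.2 Proof of Theorem 5.2

**Parameters.** Define
$$\kappa=\frac{Cd}{128k^2L},\qquad a=(T/\kappa)^{\alpha_R},\qquad B=\kappa a,\qquad\epsilon_j=\tfrac14a^{-(1-2^{1-j})}\quad(j\in[k]).$$
The hypotheses give $1\le\kappa\le T$, so $a,B\ge1$. The sequence $\epsilon_j$ is nonincreasing and satisfies
$$\epsilon_1=\tfrac14,\qquad\epsilon_{j+1}^2=\frac{\epsilon_j}{4a},\qquad T\epsilon_k=\frac B4.\tag{C.1}$$
Let $m=\lfloor e^{d/(2k)}\rfloor$, so that $\log m\ge d/(4k)\ge8L$. Let $t_r=\lceil2kBL/\epsilon_r\rceil$. Choose a finite set $\mathcal X$ so large that $(t+1)^2/|\mathcal X|\le e^{-L}$ for every $t\in\{T,t_1,\dots,t_R\}$.

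**Step 1. Construct the environments.** Draw *codebooks* $c_j:[m]\times[m]\times\mathcal X\to[C]$ for $j\in[k]$, with independent uniform entries. A slice $c_j(u,\cdot,\cdot)$ is called a *page*.

Given the codebooks, the prior is uniform over $z=(u_j,w_j)_{j\in[k]}\in[m]^{2k}$. The first observation of an episode is a uniform pair $(j,x)\in[k]\times\mathcal X$, and we call $j$ its *level*. The *right* subgoal is $c_j(u_j,w_j,x)$. The second observation has the following law.

| Subgoal | Success (reward 1) | Failure (reward 0) | Message $(u_1,\dots,u_k)$ (reward 0) |
|---|---|---|---|
| right | $1/2+\epsilon_j$ | $1/2-\epsilon_j$ | $0$ |
| wrong | $1/2$ | $1/2-\epsilon_j/B$ | $\epsilon_j/B$ |

The expert plays the right subgoal. Assumption 3.1 holds, and $\log|\mathcal Z|=2k\log m\le d$.

**Step 2. Construct the models.** For $0\le r\le k$, let $\mathcal F_r$ be the following variant of this family. In every episode of level $j>r$, including a demonstration, the right subgoal is drawn afresh and uniformly. Thus $\mathcal F_k$ is the true family.

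On prompts without a message, let $\mathtt{LLM}_r$ be the Bayes predictor of $\mathcal F_r$. On prompts with a message, let it be the Bayes predictor of $\mathcal F_k$. It outputs the uniform law on impossible prompts.

In the first case, its answer depends only on $c_1,\dots,c_r$. In the second, it depends only on the pages named by the first message in the prompt. Describing a fresh environment also takes only one page per codebook.

Call an agent $r$-*informed* if it knows $c_1,\dots,c_r$ and adaptively reads at most $q$ pages of each other codebook. We have shown that $\mathcal A_r$ is $(r-1)$-informed. Until Step 5, all probabilities include the random codebooks.

**Lemma C.1.** Let $r\in[k]$, $r-1\le s\le k$ and $t\in\{T,t_1,\dots,t_R\}$. Run an $(r-1)$-informed agent in $\mathcal F_s$ until the first message, the end of the document, or the end of episode $t$, whichever comes first. Let $\mathcal E$ be the event that, before stopping, some $x$ repeats or the agent reads a page $c_j(u_j,\cdot,\cdot)$ with $j\ge r$.

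Then $\mathbb P(\mathcal E)\le\eta:=2e^{-L}$. Moreover, the run can be coupled with a run in $\mathcal F_{r-1}$ so that, outside $\mathcal E$, their transcripts and right subgoals coincide.

*Proof.* Reveal codebook entries only when they are needed. Until $\mathcal E$ occurs, each entry $c_j(u_j,w_j,x)$ with $r\le j\le s$ that the environment needs is still unrevealed. We can identify it with the fresh draw in $\mathcal F_{r-1}$. The two runs therefore agree until $\mathcal E$ occurs, and it occurs in both at the same time.

In $\mathcal F_{r-1}$, everything before the first message is independent of $(u_j)_{j\ge r}$. Hence $\mathbb P(\mathcal E)\le kq/m+(t+1)^2/|\mathcal X|\le2e^{-L}$. ∎

**Step 3. The models are accurate.** Fix $r\le R$. We claim that
$$\mathbb E_c\,\mathrm{TV}(\mathbb P_{\mathcal A_r},\hat{\mathbb P}_{\mathcal A_r})\le4e^{-L},\tag{C.2}$$
where the expectation is over the codebooks.

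After the first message, $\mathtt{LLM}_r$ is the perfect LLM. It therefore suffices to compare the runs in $\mathcal F_k$ and $\mathcal F_r$, each stopped at the first message or at the end of the document. We compare them jointly with the codebooks, the agent's coins, all $u_j$, and $(w_j)_{j\le r}$. The likelihood ratio of $\mathcal F_k$ to $\mathcal F_r$ is
$$\Lambda=\prod_{j>r}\Lambda_j,\qquad\Lambda_j=\frac1m\sum_{w=1}^m\ \prod_{i:\ \text{level }j}\ell_i(w),$$
where $i$ ranges over the episodes of the stopped run.

To describe the factors, let $I$ indicate that the subgoal of episode $i$ equals $c_j(u_j,w,x_i)$. If that entry is uniform, each factor has mean one.

- For a success or a failure, $\ell_i(w)=1+\theta(I-1/C)$ with $|\theta|\le4\epsilon_j$. Indeed, the two rows of the table differ by at most $\epsilon_j$, and these entries are at least $1/4$. The second moment is at most $1+16\epsilon_j^2/C$.
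- For a message, $\ell_i(w)=(1-I)/(1-1/C)$, with second moment at most $2\le C$.
- For the demonstration, $\ell_i(w)=CI$, with second moment $C$.

A stopped run contains at most one factor of the last two kinds.

Now work in $\mathcal F_r$. Let $G$ be the event that $\mathcal E$ does not occur, with $t=t_r$, and that the agent does not complete $t_r$ episodes without a message. In $\mathcal F_{r-1}$, each episode has level $r$, receives a wrong subgoal and produces a message with conditional probability at least $\epsilon_r/(2kB)$. By Lemma C.1,
$$\mathbb P(G^c)\le\eta+\exp\big(-t_r\epsilon_r/(2kB)\big)\le3e^{-L}.$$

Condition on $z$, the agent's coins, $c_1,\dots,c_r$, the pages read and the stopped run. On $G$, the pages $c_j(u_j,\cdot,\cdot)$ with $j>r$ have been used by neither the agent nor $\mathcal F_r$. Their entries are still independent and uniform, and the $x_i$ are distinct. So all the factors $\ell_i(w)$ are independent.

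By (C.1) and $t_r\le4kBL/\epsilon_r$, every $j>r$ satisfies
$$\frac{16t_r\epsilon_j^2}C\le\frac{16kL\kappa}C=\frac d{8k}\le\frac{\log m}2.$$
The $\Lambda_j$ are therefore independent, with mean one and variance at most $C/\sqrt m$. Since $kC/\sqrt m\le1$,
$$\operatorname{Var}\Lambda\le(1+C/\sqrt m)^k-1\le2kC/\sqrt m\le e^{-2L}.$$
The distance between the two joint laws is $\mathbb E_{\mathcal F_r}(1-\Lambda)_+\le\mathbb P(G^c)+e^{-L}$. This proves (C.2).

**Step 4. The deployed agent has large regret.** Let $\rho$ be its regret averaged over the codebooks. A wrong subgoal of level $j$ costs $\epsilon_j$ and produces a message with probability $\epsilon_j/B$. So the expected number of messages is exactly $\rho/B$.

Suppose $\rho\le B/4$. Then, with probability at least $3/4$, no message appears in $T$ episodes. Apply Lemma C.1 with $r=s=k$ and $t=T$. In $\mathcal F_{k-1}$, each episode has level $k$ and a wrong subgoal with conditional probability at least $1/(2k)$. Hence, in the true family, any given episode has level $k$, a wrong subgoal and no earlier message with probability at least
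$$\frac{3/4-\eta}{2k}-\eta\ge\frac1{4k},$$
where we used $\eta\le1/(16k)$. It follows that $\rho\ge T\epsilon_k/(4k)=B/(16k)$. The same bound holds trivially if $\rho>B/4$.

**Step 5. Fix the codebooks.** The right side of (C.2) is at most $\Delta/(32k^2T)$. By Markov's inequality and a union bound, all $R$ models are $\Delta$-accurate except with probability $1/(32kT)$.

Regret lies in $[0,T]$ for every choice of codebooks. So some choice makes all models accurate and has regret at least
$$\frac B{16k}-\frac1{32k}\ge\frac B{32k}.$$
Since $B=\kappa^{1-\alpha_R}T^{\alpha_R}$, this is the first inequality of the theorem. The second uses $1-\alpha_R\le1/2$. ∎

### C.3 Proof of Proposition 5.3 and Corollary 5.4

**Shielded policies are covered.** Fix $\tau$. Let $\omega_h$ be the probability that the first $h-1$ samples equal $g_1,\dots,g_{h-1}$ and pass the shield, while sample $h$ fails it. Let $\omega_{H+1}$ be the probability that all $H$ samples match and pass. These events are disjoint, so $\sum_h\omega_h\le1$.

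If $\omega_h>0$, the first $h-1$ factors of $b(\tau)$ have product at least $1/C$. Therefore
$$\pi(\tau)=\sum_{h=1}^{H+1}\omega_h\prod_{l=h}^Hb(g_l\mid\tau_l)\le Cb(\tau).$$

**Replay.** Extend $\mathcal A$ to exactly $T$ episodes by following $b$ after it stops. Scan the offline episodes in order. Accept $\tau$ with probability $\pi(\tau)/(Cb(\tau))$, where $\pi$ is the agent's current policy, and give each accepted episode to the agent.

Given $z$ and the past, acceptance has probability $\sum_\tau P_z(\tau)\pi(\tau)/C=1/C$, and the accepted episode has law $P_z\pi$. Hence the acceptance indicators are independent $\mathrm{Bernoulli}(1/C)$ variables. They are also independent of $z$, the sequence of accepted episodes and the demonstration.

Declare success if there are at least $T$ acceptances. Output the transcript up to the agent's stopping time, followed by the demonstration. This output has law $\mathbb P_{\mathcal A}$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Since $n/C\ge T$, Proposition 5.3 follows.

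**Proof of Corollary 5.4.** The agents of Algorithm 1 play at most $T$ episodes, so they can be replayed.

For (i), the likelihood of a document under $\hat{\mathbb P}_{\mathcal A_r}$ is the product of the fitted model's token probabilities and a factor that depends only on $\mathcal A_r$. Minimizing cross-entropy is therefore maximum likelihood. Apply Lemma D.3 in each round, conditionally on the earlier rounds, with failure probability $1/(RT)$. Then use Theorem 5.1. The failure event adds at most one to the regret.

For (ii), apply the same replay procedure to real and to generated documents. By data processing and Lemma D.1(iii), the two output laws conditional on success are within $2\Delta_0$. The triangle inequality shows that $\mathtt{LLM}_r$ is $(\Delta+2\Delta_0)$-accurate. ∎

### C.4 Proof of Theorem 5.5

**Part (i).** Estimate the prior by maximum likelihood. By Lemma D.3, with probability at least $1-1/T$, its law of offline documents is within $\Delta=\sqrt{2\log(T|\mathcal M|)/N}$ of the truth.

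By Proposition 5.3 and Lemma D.1(iii), the transcript laws of every covered agent under the two priors are then within $2\Delta$. Its expected total rewards differ by at most $2T\Delta$. So the best covered agent for the estimated prior has excess regret at most $4T\Delta$. The failure event adds at most one.

**Part (ii).** Take $H=1$, $C$ subgoals and uniform $b$. Let $D=\lfloor(1-\epsilon)T\rfloor$. The priors are indexed by $\theta\in\mathbb F_2^{T^2}$, and under each of them the environment has a uniform secret $s\in\mathbb F_2^D$. There are two kinds of episodes, identified by the first observation.

- With probability $1-\epsilon$, the episode is a *lesson*. Subgoal 1 earns reward one and shows $(v,\langle s,v\rangle)$ for a uniform $v\in\mathbb F_2^D$. Other subgoals earn zero and show nothing.
- With probability $\epsilon$, it is a *quiz*, which shows a uniform pair $(v,i)\in\mathbb F_2^D\times[T^2]$. The right subgoal is 1 if $\langle s,v\rangle+\theta_i=0$, and 2 otherwise. It earns one and all others earn zero.

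The expert plays the subgoal that earns one.

*The corpus hides $\theta$.* Call an episode *informative* if it is a lesson with subgoal 1 or a quiz with subgoal 1 or 2. Such an episode reveals one bit, either $\langle s,v\rangle$ or $\langle s,v\rangle+\theta_i$. The demonstration reveals one more. Nothing else in a document depends on $(s,\theta)$. If the corresponding vectors $v$ are linearly independent, these bits are jointly uniform for every $\theta$.

The number of informative offline episodes is binomial, with mean $n(1+\epsilon)/C\le(1-4\epsilon)T$. By Bernstein's inequality, it exceeds $(1-3\epsilon)T$ with probability at most $e^{-\epsilon^2T/3}$. Moreover, $l$ uniform vectors are dependent with probability at most $2^{l-D}$, which is at most $2^{2-2\epsilon T}$ for $l\le(1-3\epsilon)T+1$. A union bound shows that the law of the corpus is within $o(1)$ of a law that does not depend on $\theta$.

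*The learner must guess.* Draw $\theta$ uniformly, and replace the corpus by one that is independent of $\theta$. This changes the regret by $o(T)$. In a quiz with a new index $i$, any agent is then wrong with probability at least $1/2$. A given index repeats an earlier one with probability at most $1/T$. The average regret is therefore at least $\epsilon T/2-o(T)$.

*An agent that knows $\theta$ does better.* It plays subgoal 1 in lessons. In quizzes, it guesses uniformly between 1 and 2 until it knows $s$. Each episode gives it a uniform linear equation in $s$.

Since $l$ uniform vectors fail to span $\mathbb F_2^D$ with probability at most $2^{D-l}$, it knows $s$ after $\lceil(1-\epsilon/2)T\rceil$ episodes with probability $1-o(1)$. Its regret is at most $\frac\epsilon2(1-\frac\epsilon2)T+o(T)$. It is covered because $b$ is uniform and $H=1$.

The average excess regret is thus at least $\epsilon^2T/4-o(T)$, which exceeds $\epsilon^2T/8$ for large $T$. ∎

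## D Technical Lemmas

**Lemma D.1 (Total Variation).** The following hold for probability laws $P$ and $Q$.

(i) For laws of sequences, $\mathrm{TV}(P,Q)\le\sum_i\mathbb E_P\mathrm{TV}\big(P(\cdot\mid y_{<i}),Q(\cdot\mid y_{<i})\big)$.

(ii) For laws of pairs $(x,y)$, $\mathbb E_P\mathrm{TV}\big(P(\cdot\mid x),Q(\cdot\mid x)\big)\le2\,\mathrm{TV}(P,Q)$.

(iii) If an event $E$ has positive probability under both laws, then
$$\mathrm{TV}\big(P(\cdot\mid E),Q(\cdot\mid E)\big)\le\frac{\mathrm{TV}(P,Q)}{\max\{P(E),Q(E)\}}.$$

*Proof.* For (i), couple the sequences optimally one coordinate at a time. For (ii), the left side is the distance from $P$ to the law $P(x)Q(y\mid x)$, and that law is within $\mathrm{TV}(P,Q)$ of $Q$. For (iii), assume $P(E)\ge Q(E)$. On $E$ we then have $(P/P(E)-Q/Q(E))_+\le(P-Q)_+/P(E)$. ∎

The next lemma is a pathwise form of Pinsker's inequality, in the spirit of Kabanov, Liptser and Shiryaev (1986). It keeps the horizon out of Proposition 4.1.

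**Lemma D.2.** Let $Q$ and $P$ be laws of sequences of fixed length over a finite alphabet. Let $\Gamma=\sum_i\mathrm{KL}\big(Q(\cdot\mid y_{<i})\,\|\,P(\cdot\mid y_{<i})\big)$. Then
$$\mathrm{TV}(Q,P)\le3\,\mathbb E_Q\min\{1,\sqrt\Gamma\}.$$

*Proof.* The $i$-th partial sum $\Gamma_i$ is a function of $y_{<i}$. For an integer $j\le0$, let $Q^j$ draw $y_i$ from $Q$'s conditional while $\Gamma_i\le4^j$, and from $P$'s conditional from then on. By finiteness, $Q^j=P$ for all sufficiently negative $j$. Also, $\mathrm{TV}(Q,Q^0)\le Q(\Gamma>1)$.

The laws $Q^j$ and $Q^{j-1}$ agree until the first $i$ with $\Gamma_i>4^{j-1}$. Such an index is reached with probability $Q(\Gamma>4^{j-1})$. Conditional on the past at that index, the KL divergence of $Q^j$ from $Q^{j-1}$ is at most $4^j$ by the chain rule. Pinsker's inequality and the triangle inequality give
$$\mathrm{TV}(Q,P)\le\mathbb E_Q\Big[\mathbf 1\{\Gamma>1\}+\sum_{j\le0}\frac{2^j}{\sqrt2}\,\mathbf 1\{\sqrt\Gamma>2^{j-1}\}\Big].$$
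The bracket is at most $2\sqrt{2\Gamma}$ if $\Gamma\le1$, and at most $1+\sqrt2$ otherwise. ∎

**Lemma D.3 (Standard MLE Guarantee).** Let $\hat P$ maximize the likelihood of $N$ independent samples from $P$ over a finite class $\mathcal P$ that contains $P$. With probability at least $1-\beta$,
$$\mathrm{TV}(\hat P,P)\le\sqrt{2\log(|\mathcal P|/\beta)/N}.$$

*Proof.* For $Q\in\mathcal P$, put $h^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $\mathrm{TV}(P,Q)\le h$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $Q$ has likelihood at least that of $P$ is at most $(1-h^2/2)^N\le e^{-Nh^2/2}$. A union bound over $\mathcal P$ completes the proof. ∎
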